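\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Concentration for Rank-One Matrix Sums\\ via Leave-One-Out Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of independent rank-one random matrices underlie sketching, row sampling and covariance estimation. The matrix Bernstein and Khintchine inequalities control them only up to logarithmic factors. We remove this loss. Let $Z$ be any sum of independent centered $m\times n$ random matrices of rank at most one, and let $q\ge\max\{2,\log(m+n)\}$ be an integer. We show that the $L_q$ norm of $\|Z\|$ is, up to universal constants, the sum of three terms: the matrix standard deviation, the largest $L_q$ norm of $\ip{u}{Zv}$ over unit vectors, and the $L_q$ norm of the largest subsum with at most $q$ terms. For rank-one Rademacher and Gaussian series we also determine $\E\|Z\|$ up to universal constants. The Nelson--Nguyen bound for sparse subspace embeddings, recently proved by Heidary and by Mai and Rao, follows in one page.
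\end{abstract}

\section{Introduction}

A \emph{rank-one sum} is a random matrix $Z=\sum_{i=1}^NZ_i$ whose terms $Z_i\in\R^{m\times n}$ are independent, centered, and almost surely of rank at most one. Write $\|Z\|$ for the operator norm and $\|Z\|_q=(\E\|Z\|^q)^{1/q}$. Define
\[
 \sigma^2=\max\{\|\E Z^\top Z\|,\|\E ZZ^\top\|\},
 \qquad
 \sigma_*^2=\sup_{|u|=|v|=1}\E\ip{u}{Zv}^2\le\sigma^2 .
\]
For $q\ge\max\{2,\log(m+n)\}$, the moment form of the matrix Bernstein inequality \cite{Tropp,CGT} states that
\begin{equation}\label{eq:bernstein}
 \|Z\|_q\lesssim\sqrt q\,\sigma+q\,\bigl\|\max_i\|Z_i\|\bigr\|_q .
\end{equation}
The logarithm hidden in $q$ is sometimes necessary and often is not. It goes back to Rudelson's inequality for rank-one sums \cite{Rudelson}, and Vershynin \cite[Section 1.4]{Vershynin} asked when it can be removed.

The Nelson--Nguyen conjecture \cite{NN} on sparse subspace embeddings is a prominent instance of this question. Cohen's matrix-exponential analysis \cite{Cohen} missed the conjectured dimension by one logarithm. Heidary \cite{Heidary} and Mai and Rao \cite{MaiRao} removed it ten years later, by arguments designed for one distribution.

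We answer the question for all rank-one sums, in the range of moments covered by \eqref{eq:bernstein}. Define the \emph{weak moment} and the \emph{subsum moment} by
\[
 w_q=\sup_{|u|=|v|=1}\|\ip{u}{Zv}\|_q,
 \qquad
 M_q=\Bigl\|\max_{|S|\le q}\Bigl\|\sum_{i\in S}Z_i\Bigr\|\Bigr\|_q .
\]

\begin{theorem}[Moments of rank-one sums]\label{thm:main}
Let $Z$ be an $m\times n$ rank-one sum, let $q\ge\max\{2,\log(m+n)\}$ be an integer, and assume $\|Z_i\|_q<\infty$ for every $i$. Then, with universal constants,
\begin{equation}\label{eq:main}
 \|Z\|_q\asymp\sigma+w_q+M_q .
\end{equation}
Moreover,
\begin{equation}\label{eq:main-bernstein}
 \|Z\|_q\lesssim\sigma+\sqrt q\,\sigma_*+M_q .
\end{equation}
\end{theorem}

Thus $\|Z\|_q$ can be much larger than $\sigma$ for only two reasons: a fixed scalar observable fluctuates, or some $q$ terms align. The summands need not be bounded, symmetric, incoherent or identically distributed.

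The central case is a \emph{rank-one series} $Z=\sum_i\zeta_iA_i$, where the $A_i$ are deterministic matrices of rank one and the $\zeta_i$ are independent Rademacher signs. Put $\sigma_1^2=\|\sum_iA_i^\top A_i\|$, $\sigma_2^2=\|\sum_iA_iA_i^\top\|$, and
\[
 R_q=\sup\Bigl\{\Bigl\|\sum_ic_iA_i\Bigr\|:\ \max_i|c_i|\le1,\ \sum_ic_i^2\le q\Bigr\}.
\]
Hitczenko's inequality \cite{Hitczenko} gives $R_q\asymp w_q$.

\begin{theorem}[Trace moments]\label{thm:series}
Let $Z$ be an $m\times n$ rank-one series and let $d=\min\{m,n\}$. For every integer $q\ge1$ and every $0<\eta\le1$,
\begin{align}
 \Bigl(\frac1d\,\E\tr(Z^\top Z)^q\Bigr)^{1/2q}&\le\sigma_1+\sigma_2+2\sqrt q\,\sigma_*,\label{eq:series-a}\\
 \Bigl(\frac1d\,\E\tr(Z^\top Z)^q\Bigr)^{1/2q}&\le(1+\eta)(\sigma_1+\sigma_2)+\frac{20}{\eta}R_q.\label{eq:series-b}
\end{align}
Inequality \eqref{eq:series-a} also holds when the signs are replaced by independent standard Gaussians.
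\end{theorem}

Taking $q=\lceil\eta^{-1}\log(2d)\rceil$ in \eqref{eq:series-a} gives
\[
 \E\|Z\|\le(1+\eta)(\sigma_1+\sigma_2)+C\sigma_*\sqrt{\eta^{-1}\log(2d)} .
\]
This is the inequality of Bandeira and van Handel \cite{BvH}, with its sharp leading constant, but with arbitrary rank-one matrices in place of the matrix units.

For series we can also determine the expectation. For $k\ge1$, let
\[
 \rho_k=\min_{\dim E\le k,\ \dim F\le k}\ \
 \sup_{\substack{u\perp E,\ v\perp F\\ |u|,|v|\le1}}\|\ip{u}{Zv}\|_{\log(ek)},
\]
where $E\subseteq\R^m$ and $F\subseteq\R^n$ are subspaces.

\begin{theorem}[Expected norm]\label{thm:mean}
For every rank-one series with Rademacher or standard Gaussian coefficients,
\[
 \E\|Z\|\asymp\sigma+\max_{k\ge1}\rho_k .
\]
\end{theorem}

We give two applications. The first is the theorem of \cite{Heidary,MaiRao}, for which only the proof is new. The distribution is recalled in Section~\ref{sec:prelim}.

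\begin{corollary}[Nelson--Nguyen bound]\label{cor:nn}
Let $\Phi$ be an $m\times n$ SparseStack matrix with $s$ nonzeros per column, and let $U\in\R^{n\times d}$ satisfy $U^\top U=I$. For every integer $q\ge\max\{2,\log(2d)\}$,
\[
 \|U^\top\Phi^\top\Phi U-I\|_q\lesssim\sqrt{\frac{d+q}m}+\frac{d+q}m+\frac qs .
\]
Hence, for $\eps,\delta\in(0,1)$, distortion $\eps$ with failure probability $\delta$ is achieved with $m=O((d+\log(1/\delta))/\eps^2)$ and $s=O(\log(2d/\delta)/\eps)$.
\end{corollary}

\begin{corollary}[Covariance estimation]\label{cor:cov}
Let $X_1,\dots,X_N$, $N\ge d$, be independent copies of a random vector $X\in\R^d$ with $\E XX^\top=I$. Assume that $|X|^2\le Kd$ almost surely, and that $\sup_{|v|=1}\E|\ip Xv|^p\le L$ for some $2<p\le4$. Then
\[
 \E\Bigl\|\frac1N\sum_{i=1}^NX_iX_i^\top-I\Bigr\|\le C(K,L,p)\sqrt{\frac dN}.
\]
\end{corollary}

Under the same norm bound, Tikhomirov's theorem \cite{Tikhomirov} gives this rate for $p>4$. For $2<p\le4$ it gives $(d/N)^{1-2/p}$, up to powers of $\log(N/d)$.

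\paragraph{Technical overview.}
Multiplication by a Rademacher series raises or lowers the degree of a Walsh polynomial by one. Trace moments are therefore controlled by the norm of the raising part on low degrees. For $A_i=x_iy_i^\top$, we bound this norm by Cauchy--Schwarz, with one weight on each edge of the discrete cube. The weights come from a regularized maximum-likelihood problem for the vectors $x_i$. Its optimality condition supplies the required operator inequality, and its solution changes little when one vector is added. This proves \eqref{eq:series-a}.

For \eqref{eq:series-b} the weights must be truncated, and we have no stability estimate for the truncation. We avoid needing one by computing the weights on a random subset. Theorem~\ref{thm:main} then follows by conditioning. In that step we adapt the device of Mai and Rao \cite{MaiRao}, who truncate a squared quantity to make it Lipschitz, apply contraction, and absorb the unknown norm.

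\paragraph{Further related work.}
Matrices with independent entries are the case in which each $Z_i$ is a multiple of a matrix unit. Seginer \cite{Seginer} treated identically distributed entries. The Gaussian case was settled by Bandeira and van Handel \cite{BvH} and by Lata{\l}a, van Handel and Youssef \cite{LvHY}. Theorem~\ref{thm:mean} is a coordinate-free form of the operator-norm formula of \cite{LvHY}, and its proof adapts their block decomposition. Lata{\l}a and \'Swi\k{a}tkowski \cite{LS} conjectured a Rademacher analogue, which Lata{\l}a \cite{Latala} proved up to an iterated logarithm.

For dependent entries, the main tool has been intrinsic freeness \cite{BBvH,BrvH}. It uses the parameter $v(Z)=\|\operatorname{Cov}(Z)\|^{1/2}\ge\sigma_*$, where $\operatorname{Cov}(Z)$ is the covariance matrix of the entries. This parameter can be too large for rank-one sums. For example, if $A_i=x_ix_i^\top$ for an equal-norm tight frame, then $v(Z)=\sigma$. On the other hand, $v(Z)$ cannot be replaced by $\sigma_*$ for general Gaussian series \cite[Section 8]{BBvH}. Our rank assumption therefore cannot simply be dropped. Table~\ref{tab:bounds} compares the bounds.

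\begin{table}[H]
\centering\small
\caption{Selected upper bounds on $\E\|Z\|$, up to constants, with $q\asymp\log(m+n)$.}
\label{tab:bounds}
\begin{tabular}{lll}
\toprule
Result & Model & Bound\\
\midrule
Matrix Bernstein \cite{Tropp,CGT} & independent centered terms & $\sqrt q\,\sigma+q\|\max_i\|Z_i\|\|_q$\\
Bandeira--van Handel \cite{BvH} & independent Gaussian entries & $\sigma+\sqrt q\,\sigma_*$\\
Intrinsic freeness \cite{BBvH} & Gaussian series & $\sigma+q^{3/2}v(Z)$\\
\textbf{This paper} & rank-one Gaussian series & $\sigma+\sqrt q\,\sigma_*$\\
\textbf{This paper} & all rank-one sums & $\sigma+w_q+M_q$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Recent work.}
Representing moments by operators on a tensor-product or Fock space is not new here. It is used by Heidary \cite{Heidary} for SparseStack, and by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} for matrix concentration. Our contribution to that approach is the construction of the weights. The preprint \cite{TwoSided} gives two-sided estimates, without iterated logarithms, for independent entries with regularly growing moments. We do not claim that case as new.

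\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The symbols $\lesssim$ and $\asymp$ hide universal constants. We use $|\cdot|$ for Euclidean length and for cardinality, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A \emph{density matrix} is positive semidefinite with trace one. We abbreviate $J\cup\{i\}$ and $J\setminus\{i\}$ to $J+i$ and $J-i$. The signs $\zeta_i$ are always independent of all other variables.

For $t\in\R^N$ and $q\ge1$, let
\[
 |t|_{(q)}=\sup\{\ip ct:\ \max_i|c_i|\le1,\ |c|^2\le q\}.
\]
This norm ignores the signs of the coordinates, and $|t|_{(Kq)}\le\sqrt K\,|t|_{(q)}$ for $K\ge1$. For an integer $q$, let $\mathrm{head}(t)$ be the sum of the $q$ largest $|t_i|$, and let $\mathrm{tail}(t)$ be the Euclidean length of the remaining coordinates. Then
\begin{equation}\label{eq:head-tail}
 \max\{\mathrm{head}(t),\sqrt q\,\mathrm{tail}(t)\}\le|t|_{(q)}\le\mathrm{head}(t)+\sqrt q\,\mathrm{tail}(t).
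\end{equation}
Only the lower bound by the tail needs comment. If a tail coordinate has modulus above $\mathrm{tail}(t)/\sqrt q$, then $\mathrm{head}(t)\ge\sqrt q\,\mathrm{tail}(t)$. Otherwise the tail, rescaled to length $\sqrt q$, is an admissible $c$.

\subsection{Rank-one series}

We write $A_i=x_iy_i^\top$ with nonzero $x_i\in\R^m$ and $y_i\in\R^n$. Then
\[
 \sigma_1^2=\Bigl\|\sum_i|x_i|^2y_iy_i^\top\Bigr\|,\qquad
 \sigma_*^2=\sup_{u,v}\sum_i\ip{x_i}u^2\ip{y_i}v^2,\qquad
 R_q=\sup_{u,v}\bigl|(\ip{x_i}u\ip{y_i}v)_i\bigr|_{(q)},
\]
where $u$ and $v$ range over unit vectors.

\subsection{SparseStack construction}

Let $m=sB$, and divide the rows into $s$ layers of $B$ rows. Independently for every column and layer, SparseStack \cite{KaneNelson,NN} places one entry $\pm s^{-1/2}$, with uniform sign, in a uniform row of that layer. All other entries are zero.

\section{Proof overview}

\subsection{The raising operator}

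Let $f$ assign a vector $f(T)\in\R^n$ to each $\ell$-element set $T\subseteq[N]$, with $\|f\|^2=\sum_T|f(T)|^2$. Define
\[
 (\cC_\ell f)(S)=\sum_{i\in S}A_if(S-i),\qquad|S|=\ell+1 .
\]
All our upper bounds rest on the following deterministic statement, which does not involve the dimensions.

\begin{proposition}[Raising operator]\label{prop:raising}
For integers $0\le\ell\le q$ with $q\ge1$, and for $0<\eta\le1/2$,
\[
 \|\cC_\ell\|\le\sigma_1+\sqrt q\,\sigma_*,
 \qquad
 \|\cC_\ell\|\le(1+2\eta)\sigma_1+\frac5\eta R_q .
\]
\end{proposition}

To see what is needed, suppose first that every $x_i$ is a standard basis vector. By Cauchy--Schwarz, $|\sum_{i\in S}b_ix_i|^2\le\sum_{i\in S}\lambda_ib_i^2$, where $\lambda_i$ counts the $j\in S$ with $x_j=x_i$. This count equals $x_i^\top(I+H)x_i$ with $H=\sum_{j\in S-i}x_jx_j^\top$. The matrix $H$ has trace $\ell$ and depends only on $S-i$. After summation, the identity contributes $\sigma_1^2$ and $H$ contributes $\ell\sigma_*^2$.

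For general vectors this choice fails. If $\ell$ unit vectors have pairwise inner products $\ell^{-1/2}$, their Gram matrix has norm of order $\sqrt\ell$, while the weights above stay bounded. Lemma~\ref{lem:likelihood} constructs a replacement for $H$ that works for every configuration and still has trace $\ell$.

\subsection{From series to general sums}

After symmetrization and conditioning, a rank-one sum is a rank-one series whose parameters $\sigma$ and $R_q$ are random. The random variance is the norm of a sum of positive rank-one matrices, so Theorem~\ref{thm:series} applies to it a second time. The random $R_q$ is bounded in $L_q$ by the right side of \eqref{eq:main} plus $(M_q\|Z\|_q)^{1/2}$, up to constants. The last term can be absorbed.

\subsection{Proof organization}

Section~\ref{sec:trace} derives Proposition~\ref{prop:raising} and Theorem~\ref{thm:series} from two lemmas, which are proved in Sections~\ref{sec:likelihood} and~\ref{sec:truncation}. Section~\ref{sec:mean} proves Theorem~\ref{thm:mean}, Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:cor} proves the corollaries. Appendix~\ref{app:tools} states the classical inequalities that we use.

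\section{Trace moments of rank-one series}\label{sec:trace}

\subsection{A weighted Cauchy--Schwarz bound}

\begin{claim}\label{clm:schur}
Suppose that positive weights $\lambda(T,i)$, defined for $|T|=\ell$ and $i\notin T$, satisfy
\begin{align}
 \sum_{i\in S}\frac{x_ix_i^\top}{\lambda(S-i,i)}&\preceq\alpha I &&\text{whenever }|S|=\ell+1,\label{eq:down}\\
 \sum_{i\notin T}\lambda(T,i)\,y_iy_i^\top&\preceq\Lambda I &&\text{whenever }|T|=\ell.\label{eq:up}
\end{align}
Then $\|\cC_\ell\|^2\le\alpha\Lambda$.
\end{claim}

\begin{proof}
Pair $(\cC_\ell f)(S)=\sum_{i\in S}\ip{y_i}{f(S-i)}x_i$ with a unit vector. Cauchy--Schwarz and \eqref{eq:down} give
\[
 |(\cC_\ell f)(S)|^2\le\alpha\sum_{i\in S}\lambda(S-i,i)\ip{y_i}{f(S-i)}^2 .
\]
Sum over $S$, reindex by $T=S-i$, and apply \eqref{eq:up} to the vector $f(T)$.
\end{proof}

\subsection{Construction of the weights}

\begin{lemma}[Stable likelihood weights]\label{lem:likelihood}
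Fix $\gamma>0$. There are matrices $H_J\succeq0$, indexed by $J\subseteq[N]$, with $\tr H_J=|J|$, such that the numbers $a_i(J)=x_i^\top(\gamma I+H_J)x_i$ satisfy
\begin{align}
 \sum_{i\in J}\frac{x_ix_i^\top}{a_i(J)}&\preceq I,\label{eq:fit}\\
 a_i(J+i)&\le(1+1/\gamma)\,a_i(J)\qquad(i\notin J).\label{eq:stable}
\end{align}
\end{lemma}

\begin{lemma}[Truncation]\label{lem:truncation}
Let $q\ge1$ be an integer, let $0<\eta\le1/2$, and let $H\succeq0$ have trace at most $q$. Put $h_i=(1+1/\eta)\,x_i^\top(\eta I+H)x_i$. There are $\kappa_1,\dots,\kappa_N\ge0$ such that
\begin{equation}\label{eq:truncation}
 \sum_{i=1}^N\kappa_ix_ix_i^\top\preceq\eta^2I,
 \qquad
 \sum_{i=1}^N\frac{y_iy_i^\top}{h_i^{-1}+\kappa_i}\preceq\Lambda_\eta I,
 \qquad
 \Lambda_\eta:=(1+\eta)\sigma_1^2+\frac{8R_q^2}{\eta^2}.
\end{equation}
\end{lemma}

Both sums in \eqref{eq:truncation} run over all indices. This is what allows us to use $\kappa$ without knowing how it depends on $H$.

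\begin{proof}[Proof of Proposition~\ref{prop:raising}]
\emph{The first bound.} Take $\lambda(T,i)=(1+1/\gamma)a_i(T)$. By \eqref{eq:stable} we have $\lambda(S-i,i)\ge a_i(S)$, so \eqref{eq:fit} gives \eqref{eq:down} with $\alpha=1$. For a unit vector $v$, the spectral decomposition of $H_T$ gives
\[
 \sum_ia_i(T)\ip{y_i}v^2\le\gamma\sigma_1^2+\sigma_*^2\tr H_T\le\gamma\sigma_1^2+q\sigma_*^2 .
\]
Thus \eqref{eq:up} holds with $\Lambda=(1+1/\gamma)(\gamma\sigma_1^2+q\sigma_*^2)$. The choice $\gamma=\sqrt q\,\sigma_*/\sigma_1$ makes $\Lambda=(\sigma_1+\sqrt q\,\sigma_*)^2$.

\emph{The second bound.} Take $\gamma=\eta$. For each $J$ with $|J|\le q$, apply Lemma~\ref{lem:truncation} to $H_J$, and call the resulting numbers $h_i(J)$ and $\kappa_i(J)$. For larger sets put $\kappa(J)=0$. Let $\E_{J\subseteq T}$ denote the average over a random subset that retains each element of $T$ independently with probability $1-\eta$. Define
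\[
 \lambda(T,i)=\E_{J\subseteq T}\,\frac1{h_i(J)^{-1}+\kappa_i(J)} .
\]
Averaging the second inequality in \eqref{eq:truncation} gives \eqref{eq:up} with $\Lambda=\Lambda_\eta$.

Now fix $S$ and $i\in S$. Jensen's inequality and \eqref{eq:stable} give
\begin{align*}
 \frac1{\lambda(S-i,i)}
 &\le\E_{J\subseteq S-i}\Bigl[\frac1{a_i(J+i)}+\kappa_i(J)\Bigr]\\
 &=\frac1{1-\eta}\,\E_{J\subseteq S}\frac{\mathbf 1\{i\in J\}}{a_i(J)}
   +\frac1\eta\,\E_{J\subseteq S}\bigl[\mathbf 1\{i\notin J\}\kappa_i(J)\bigr].
\end{align*}
In the last line the law of $J$ no longer depends on $i$. Multiply by $x_ix_i^\top$ and sum over $i\in S$ inside the expectations. By \eqref{eq:fit} and the first inequality in \eqref{eq:truncation}, condition \eqref{eq:down} holds with
\[
 \alpha=\frac1{1-\eta}+\eta\le1+3\eta .
\]
Finally, $\sqrt{(1+3\eta)\Lambda_\eta}\le(1+2\eta)\sigma_1+5R_q/\eta$.
\end{proof}

\subsection{Completion of the trace bound}

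\begin{proof}[Proof of Theorem~\ref{thm:series}]
Expand a function $F:\{\pm1\}^N\to\R^n$ as $F=\sum_Tf(T)\prod_{i\in T}\zeta_i$, so that $\E|F|^2=\sum_T|f(T)|^2$. The coefficient of $ZF$ at a set $S$ is
\[
 \sum_{i\in S}A_if(S-i)+\sum_{i\notin S}A_if(S+i).
\]
The first sum is the direct sum of the operators $\cC_\ell$. The second is the direct sum of the adjoints of the operators $\cC'_\ell$ built in the same way from the matrices $A_i^\top$. On functions of degree less than $q$, multiplication by $Z$ therefore has $L_2$ norm at most
\[
 D=\max_{\ell<q}\|\cC_\ell\|+\max_{\ell<q}\|\cC'_\ell\|,
\]
and it raises the degree by at most one. The same holds for $Z^\top$.

Let $G=\cdots ZZ^\top Z$ be the alternating product with $q$ factors. Applying the factors one at a time to the constant function $e_j$ gives
\[
 \E\tr(Z^\top Z)^q=\sum_{j=1}^n\E|Ge_j|^2\le nD^{2q}.
\]
By transposition, $n$ can be replaced by $m$. Proposition~\ref{prop:raising}, used with $\eta/2$, now yields \eqref{eq:series-a} and \eqref{eq:series-b}.

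For Gaussian coefficients, replace each $A_i$ by $K$ copies of $A_i/\sqrt K$. This leaves $\sigma_1$, $\sigma_2$ and $\sigma_*$ unchanged, and the trace moments converge to the Gaussian ones as $K\to\infty$.
\end{proof}

In later sections we use only the following consequence, valid for integers $q\ge1$:
\begin{equation}\label{eq:series-op}
 \Bigl\|\sum_i\zeta_iA_i\Bigr\|_{2q}\lesssim\sigma+R_q
 \qquad\text{whenever }q\ge\log\min\{m,n\}.
\end{equation}

\section{Stable likelihood weights}\label{sec:likelihood}

The objective below is the negative log-likelihood of quantum state estimation \cite{Hradil} with a log-determinant barrier, a regularizer also used in online learning \cite{ZAK}. Our use of \eqref{eq:stable} is modeled on the leave-one-out stability arguments of learning theory \cite{BE}.

\begin{proof}[Proof of Lemma~\ref{lem:likelihood}]
For positive definite $W\in\R^{m\times m}$, let
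\[
 \mathcal L_J(W)=\tr W-\gamma\log\det W-\sum_{j\in J}\log(x_j^\top Wx_j).
\]
This function is strictly convex. Since $x_j^\top Wx_j\le|x_j|^2\tr W$, it tends to infinity when $\|W\|+\|W^{-1}\|$ does. Let $W_J$ be its minimizer, and put $a_i(J)=x_i^\top W_Jx_i$. The gradient vanishes at $W_J$:
\begin{equation}\label{eq:stationary}
 I=\gamma W_J^{-1}+\sum_{j\in J}\frac{x_jx_j^\top}{a_j(J)} .
\end{equation}
This proves \eqref{eq:fit}. It also shows that $\gamma W_J^{-1}\preceq I$, so $H_J:=W_J-\gamma I\succeq0$. Multiplying \eqref{eq:stationary} by $W_J$ and taking traces gives $\tr H_J=|J|$.

To prove \eqref{eq:stable}, let $W=W_{J+i}$, $V=W_J$, and $t=a_i(J+i)/a_i(J)$. We may assume $t>1$. We have $\nabla\mathcal L_J(V)=0$ and $\nabla\mathcal L_J(W)=x_ix_i^\top/a_i(J+i)$. Hence
\[
 \ip{\nabla\mathcal L_J(W)-\nabla\mathcal L_J(V)}{W-V}=1-\frac1t .
\]
Each convex term of $\mathcal L_J$ contributes a nonnegative amount to the left side. The barrier contributes
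\[
 \gamma\tr\bigl[(V^{-1}-W^{-1})(W-V)\bigr]=\gamma\sum_{k=1}^m\frac{(\mu_k-1)^2}{\mu_k},
\]
where the $\mu_k$ are the eigenvalues of $V^{-1/2}WV^{-1/2}$. The largest of them is at least $t$, and $(\mu-1)^2/\mu$ increases on $[1,\infty)$. Therefore $\gamma(t-1)^2/t\le(t-1)/t$, which gives $t\le1+1/\gamma$.
\end{proof}

\section{Truncating the weights}\label{sec:truncation}

Lemma~\ref{lem:truncation} is a factorization statement of Grothendieck--Pietsch type. As usual in such arguments, we first pass from unit vectors to density matrices.

\begin{claim}\label{clm:mixed}
For density matrices $P\in\R^{m\times m}$ and $Q\in\R^{n\times n}$,
\[
 \Bigl|\Bigl(\sqrt{x_i^\top Px_i\cdot y_i^\top Qy_i}\Bigr)_i\Bigr|_{(q)}\le2R_q .
\]
\end{claim}

\begin{proof}
Let $u\sim N(0,P)$ and $v\sim N(0,Q)$ be independent. The $i$th coordinate above equals $\frac\pi2\E|\ip{x_i}u\ip{y_i}v|$. By convexity, the norm is at most $\frac\pi2R_q\,\E|u|\,\E|v|\le2R_q$.
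\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
The vectors $\kappa\ge0$ with $\sum_i\kappa_ix_ix_i^\top\preceq\eta^2I$ form a compact convex set. The function
\[
 (\kappa,Q)\longmapsto\sum_i\frac{y_i^\top Qy_i}{h_i^{-1}+\kappa_i}
\]
is continuous, convex in $\kappa$, and linear in the density matrix $Q$. By the minimax theorem, it suffices to find for each fixed $Q$ a feasible $\kappa$ for which the value is at most $\Lambda_\eta$.

Put $b_i=y_i^\top Qy_i$. Indices with $b_i=0$ contribute nothing, so we give them $\kappa_i=0$ and discard them. Let $t_i=(b_i\,x_i^\top Hx_i)^{1/2}$. Let $S$ index the $q$ largest $t_i$, or all of them if fewer remain. If $S$ is empty, there is nothing to prove.

\emph{Indices outside $S$.} Set $\kappa_i=0$. Claim~\ref{clm:mixed} and $\tr H\le q$ give $|t|_{(q)}\le2\sqrt q\,R_q$. By \eqref{eq:head-tail}, $\sum_{i\notin S}t_i^2\le4R_q^2$. Since $1+1/\eta\le1/\eta^2$,
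\[
 \sum_{i\notin S}h_ib_i\le(1+\eta)\sigma_1^2+\frac{4R_q^2}{\eta^2}.
\]

\emph{Indices in $S$.} Choose a density matrix $P$ that maximizes $\sum_{i\in S}(b_i\,x_i^\top Px_i)^{1/2}$, and call the maximum $G$. Since $|S|\le q$, Claim~\ref{clm:mixed} gives $G\le2R_q$. The numbers $p_i=x_i^\top Px_i$, $i\in S$, are positive. Otherwise, replacing $P$ by $(1-\theta)P+\theta I/m$ would gain order $\sqrt\theta$ and lose only $O(\theta)$.

For a unit vector $u$, the derivative at $P$ in the direction $uu^\top-P$ is nonpositive. This means that
\[
 \sum_{i\in S}\sqrt{b_i/p_i}\,\ip{x_i}u^2\le G .
\]
Thus $\kappa_i=\eta^2G^{-1}\sqrt{b_i/p_i}$, for $i\in S$, defines a feasible vector, and
\[
 \sum_{i\in S}\frac{b_i}{h_i^{-1}+\kappa_i}\le\sum_{i\in S}\frac{b_i}{\kappa_i}=\frac{G^2}{\eta^2}\le\frac{4R_q^2}{\eta^2}.
\]
Adding the two contributions gives $\Lambda_\eta$.
\end{proof}

\section{The expected norm of a series}\label{sec:mean}

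This section proves Theorem~\ref{thm:mean}. It is enough to treat signs. Indeed, replace each $A_i$ by $K$ copies of $A_i/\sqrt K$ and let $K\to\infty$. The expected norm converges to its Gaussian counterpart. So does each of the finitely many nonzero $\rho_k$, because the scalar moments converge uniformly over $u,v$ in the unit balls. Put $\rho=\max_k\rho_k$.

\subsection{The upper bound}

Let $k_l=2^{5^l}$. We construct increasing subspaces $E_l\subseteq\R^m$ and $F_l\subseteq\R^n$ of dimension at most $k_l$, starting from $E_0=F_0=\{0\}$. Denote their orthogonal projections by $\Pi_l$ and $\Pi'_l$. The space $E_{l+1}$ is spanned by
\begin{itemize}
\item the space $E_l$;
\item the space $E$ from a pair $(E,F)$ attaining $\rho_{k_l}$;
\item the top $\min\{k_l^4,m\}$ eigenvectors of $\E Z\Pi'_lZ^\top$.
\end{itemize}
Define $F_{l+1}$ likewise from $F_l$, $F$ and $\E Z^\top\Pi_lZ$. The dimension bound persists because $2k_l+k_l^4\le k_l^5$, and the subspaces eventually fill $\R^m$ and $\R^n$. Since $\tr\E Z^\top\Pi_lZ\le k_l\sigma^2$,
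\begin{equation}\label{eq:small-variance}
 \bigl\|(I-\Pi'_{l+1})\,\E[Z^\top\Pi_lZ]\,(I-\Pi'_{l+1})\bigr\|\le\sigma^2/k_l^3 .
\end{equation}
The analogous bound holds for $Z^\top$.

For $l\ge1$ put $P_l=\Pi_l-\Pi_{l-1}$ and $Q_l=\Pi'_l-\Pi'_{l-1}$. Write $Z=Z_0+Z_++Z_-$, where the three parts collect the blocks $P_lZQ_{l'}$ with $|l-l'|\le1$, with $l'\ge l+2$, and with $l\ge l'+2$, respectively.

\paragraph{Blocks near the diagonal.}
Each such block is a rank-one series with values in a space of dimension at most $k_l$, and its variance parameter is at most $\sigma$. If $l\ge3$, then $P_l$ and $Q_{l'}$ annihilate the subspaces attaining $\rho_{k_{l-3}}$. Since $5^l\lesssim\log(ek_{l-3})$, Lemma~\ref{lem:hitczenko} shows that the block has $R_{5^l}\lesssim\rho$. If $l\le2$, then $R_{5^l}\le5\sigma$.

By \eqref{eq:series-op}, the $L_{2\cdot5^l}$ norm of the block is at most $D=C(\sigma+\rho)$. Also, $\|Z_0\|$ is at most three times the largest block norm. For $t\ge2$, Markov's inequality gives
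\[
 \Pp\{\|Z_0\|>3tD\}\le3\sum_{l\ge1}t^{-2\cdot5^l}.
\]
Hence $\E\|Z_0\|\lesssim\sigma+\rho$.

\paragraph{Blocks far from the diagonal.}
Write $Z_+=\sum_lB_l$ with $B_l=P_lZ(I-\Pi'_{l+1})$, and put $V_l=\E B_l^\top B_l$. Then $\tr V_l\le k_l\sigma^2$, and $\|V_l\|\le\sigma^2/k_l^3$ by \eqref{eq:small-variance}. Therefore $\|\E Z_+^\top Z_+\|=\|\sum_lV_l\|\le\sigma^2$. Symmetrically, $\|\E Z_-Z_-^\top\|\le\sigma^2$.

Each of the three block diagonals $X$ of $Z_0$ satisfies $\|\E XX^\top\|\le\sigma^2$. The map $X\mapsto\|\E XX^\top\|^{1/2}$ is a seminorm, and $Z_+=Z-Z_0-Z_-$. It follows that $\|\E Z_+Z_+^\top\|\le25\sigma^2$.

The matrix $Z_+Z_+^\top$ has blocks $B_lB_{l'}^\top$. Write $B_l=\sum_i\zeta_iB_{l,i}$. For $l\le l'$,
\[
 \E\|B_lB_{l'}^\top-\E B_lB_{l'}^\top\|_F^2
 \le2\sum_{i,j}\|B_{l,i}B_{l',j}^\top\|_F^2
 =2\tr(V_lV_{l'})\le\frac{2k_l\sigma^4}{k_{l'}^3}.
\]
These bounds sum to $O(\sigma^4)$, so $\E\|Z_+\|^2\lesssim\sigma^2$. The same argument applies to $Z_-^\top$, which completes the upper bound.

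\subsection{The lower bound}

The Khintchine--Kahane inequality gives $\E\|Z\|\gtrsim\|Z\|_2\ge\sigma$. Fix $k$ with $\rho_k>0$, and put $p=\log(ek)$. Since $\rho_k\lesssim\sqrt p\,\sigma$, we may assume that $k$ is large enough that $k/(4p)\ge e^{p/2}$.

By the definition of $\rho_k$, we can successively choose orthonormal $u_1,\dots,u_k$ and orthonormal $v_1,\dots,v_k$ with $\|\ip{u_j}{Zv_j}\|_p\ge\rho_k$. Let $t_j=(\ip{u_j}{A_iv_j})_i$ and $a=\min_j|t_j|_{(p)}$. Lemma~\ref{lem:hitczenko} gives $a\gtrsim\rho_k$, so we may assume $a\ge\sigma$.

For any $c\in\R^N$, the matrix $\sum_ic_iA_i$ is the product of the matrix with columns $c_ix_i/|x_i|$ and the matrix with rows $|x_i|y_i^\top$. The first has Frobenius norm $|c|$, and the second has operator norm $\sigma_1$. Therefore
\[
 \sum_j\ip c{t_j}^2\le\Bigl\|\sum_ic_iA_i\Bigr\|_F^2\le\sigma^2|c|^2 .
\]
Apply this to a vector $c$ attaining $|t_j|_{(p)}$. At most $4p$ indices $j'$ satisfy $\ip c{t_{j'}}\ge a/2$, and all others satisfy $|t_j-t_{j'}|_{(p)}\ge a/2$. A greedy selection thus produces at least $k/(4p)\ge e^{p/2}$ vectors whose pairwise $|\cdot|_{(p/2)}$ distances are at least $a/(2\sqrt2)$. Lemmas~\ref{lem:hitczenko} and~\ref{lem:sudakov} give
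\[
 2\,\E\|Z\|\ge\E\max_{j,j'}\ip\zeta{t_j-t_{j'}}\gtrsim a\gtrsim\rho_k .
\]
This proves Theorem~\ref{thm:mean}.\qed

\section{Proof of the main theorem}\label{sec:main}

We need two lemmas. The first makes no assumption on the rank.

\begin{lemma}[Subsums]\label{lem:subsums}
For independent centered random matrices $Z_i$ and every integer $q\ge1$, we have $M_q\lesssim\|\sum_iZ_i\|_q$.
\end{lemma}

\begin{proof}
Condition on the $Z_i$. If $|S|\le q$ and $u,v$ are unit vectors, then $\sum_{i\in S}\ip u{Z_iv}\le|(\ip u{Z_iv})_i|_{(q)}$. By Lemma~\ref{lem:hitczenko}, this is at most a constant times $(\E_\zeta\|\sum_i\zeta_iZ_i\|^q)^{1/q}$. Maximize over $S,u,v$, take $L_q$ norms, and remove the signs by Lemma~\ref{lem:symm}.
\end{proof}

The second is Rudelson's inequality, with the largest subsum of $q$ terms in place of $q$ times the largest term.

\begin{lemma}[Positive sums]\label{lem:positive}
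Let $P_i\in\R^{k\times k}$ be independent positive semidefinite matrices of rank at most one, and let $P=\sum_iP_i$. Let $q\ge\max\{1,\log k\}$ be an integer, and put $K=\max_{|S|\le q}\|\sum_{i\in S}P_i\|$. For $1\le r\le2q$ with $\|K\|_r<\infty$,
\[
 \|P-\E P\|_r\lesssim\sqrt{\|K\|_r\,\|\E P\|}+\|K\|_r .
\]
In particular, $\|P\|_r\lesssim\|\E P\|+\|K\|_r$.
\end{lemma}

\begin{proof}
Condition on the $P_i$ and consider the series $\sum_i\zeta_iP_i$. Its variance satisfies $\|\sum_iP_i^2\|\le K\|P\|$. For unit vectors $u,v$, let $t_i=\ip u{P_iv}$. Cauchy--Schwarz gives $\mathrm{head}(t)\le K$ and $\sum_i|t_i|\le\|P\|$. Every tail coordinate has modulus at most $K/q$, so $q\,\mathrm{tail}(t)^2\le K\|P\|$. Since $K\le\|P\|$, the series has $R_q\le2\sqrt{K\|P\|}$.

Symmetrization, \eqref{eq:series-op} and Cauchy--Schwarz now yield
\[
 \|P-\E P\|_r\lesssim\|K\|_r^{1/2}\bigl(\|\E P\|+\|P-\E P\|_r\bigr)^{1/2}.
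\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r=\|Z\|_q$. We have $\sigma\le\|Z\|_2\le r$ and $w_q\le r$, while Lemma~\ref{lem:subsums} gives $M_q\lesssim r$. This is the lower bound in \eqref{eq:main}.

For the upper bounds we may assume $M_q>0$. Conditionally on the $Z_i$, let $\widehat\sigma$ and $\widehat R$ be the parameters $\sigma$ and $R_q$ of the series $\sum_i\zeta_iZ_i$. Let $\widehat M=\max_{|S|\le q}\|\sum_{i\in S}Z_i\|$, so that $\|\widehat M\|_q=M_q$. Any signed sum of at most $q$ of the $Z_i$ has norm at most $2\widehat M$. Symmetrization and \eqref{eq:series-op} give
\begin{equation}\label{eq:conditional}
 r\lesssim\|\widehat\sigma\|_q+\|\widehat R\|_q .
\end{equation}

\emph{Step 1: the random variance.}
For $|S|\le q$,
\[
 \Bigl\|\sum_{i\in S}Z_iZ_i^\top\Bigr\|\le\E_\zeta\Bigl\|\sum_{i\in S}\zeta_iZ_i\Bigr\|^2\le4\widehat M^2 .
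\]
The same holds for $Z_i^\top Z_i$. Apply Lemma~\ref{lem:positive} to both families, with moment $q/2$, to obtain
\begin{equation}\label{eq:variance}
 \|\widehat\sigma\|_q\lesssim\sigma+M_q .
\end{equation}

\emph{Step 2: the random weak moment.}
Following \cite{MaiRao}, we use a truncated square. Put
\[
 \theta=\frac{M_q}q,\qquad\varphi(t)=\min\{t^2,\theta|t|\},
\]
and define, with suprema over unit vectors,
\[
 \mathcal Q=\sup_{u,v}\sum_i\varphi(\ip u{Z_iv}),\qquad
 \mathcal Q_0=\sup_{u,v}\sum_i\E\varphi(\ip u{Z_iv}).
\]
The vector $t=(\ip u{Z_iv})_i$ has $\mathrm{head}(t)\le2\widehat M$. Its tail coordinates therefore satisfy $|t_i|\le2\widehat M/q$, and hence $t_i^2\le(1+2\widehat M/M_q)\varphi(t_i)$. By \eqref{eq:head-tail},
\[
 \widehat R\le2\widehat M+\sqrt{q\,(1+2\widehat M/M_q)\,\mathcal Q}.
\]
Cauchy--Schwarz gives $\|\widehat R\|_q\le2M_q+\sqrt{3q\|\mathcal Q\|_q}$. The function $\varphi$ is $2\theta$-Lipschitz and vanishes at zero, so Lemma~\ref{lem:symm} gives $\|\mathcal Q\|_q\le\mathcal Q_0+16\theta r$. Consequently,
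\begin{equation}\label{eq:weak}
 \|\widehat R\|_q\lesssim M_q+\sqrt{q\mathcal Q_0}+\sqrt{M_qr}.
\end{equation}

\emph{Step 3: absorption.}
Insert \eqref{eq:variance} and \eqref{eq:weak} into \eqref{eq:conditional}. Since $r$ is finite, the term $\sqrt{M_qr}$ can be absorbed, leaving
\[
 r\lesssim\sigma+M_q+\sqrt{q\mathcal Q_0}.
\]
The bound $\varphi(t)\le t^2$ gives $\mathcal Q_0\le\sigma_*^2$, which proves \eqref{eq:main-bernstein}.

For \eqref{eq:main}, fix $u,v$ and let $t=(\ip u{Z_iv})_i$. Use $\varphi(t_i)\le\theta|t_i|$ on the head and $\varphi(t_i)\le t_i^2$ on the tail. By \eqref{eq:head-tail},
\[
 q\sum_i\varphi(t_i)\le M_q|t|_{(q)}+|t|_{(q)}^2 .
\]
Lemmas~\ref{lem:hitczenko} and~\ref{lem:symm} show that $|t|_{(q)}$ has $L_q$ norm $O(w_q)$. Since $q\ge2$, it follows that $q\mathcal Q_0\lesssim M_qw_q+w_q^2$. This completes the proof.
\end{proof}

\section{Proofs of the corollaries}\label{sec:cor}

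\subsection{Sparse subspace embeddings}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
Let $u_i^\top$ be the rows of $U$. Let $\Psi\in\R^{m\times n}$ have independent entries that take each of the values $\pm s^{-1/2}$ with probability $1/(2B)$ and vanish otherwise. Their variance is $1/m$. Define
\[
 Y_j=\sum_i\Psi_{ji}u_i,\qquad
 D_j=\sum_i\Psi_{ji}^2u_iu_i^\top\preceq I/s,\qquad
 G_j=Y_jY_j^\top-D_j,\qquad
 r=\Bigl\|\sum_jG_j\Bigr\|_q .
\]

As in \cite{Heidary}, we compare $\Phi$ with the independent model. In each column and layer of $\Psi$, keep one nonzero entry chosen uniformly. If there is none, insert one with uniform position and sign. The result is a SparseStack matrix $\Phi$. By symmetry, $\E[\Psi\mid\Phi]=\beta\Phi$, where $\beta=1-(1-1/B)^B\ge1/2$. The columns of $\Psi$ remain independent given $\Phi$, and the columns of $\Phi$ have length one. Hence
\[
 \E\Bigl[\sum_jG_j\Bigm|\Phi\Bigr]=\beta^2\,(U^\top\Phi^\top\Phi U-I).
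\]
By Jensen's inequality, it suffices to bound $r$.

For $S\subseteq[m]$, let $\Psi_S$ be the submatrix with rows in $S$. The $G_j$ are independent and centered, so Lemma~\ref{lem:subsums} applies to them. Lemma~\ref{lem:positive}, applied to the terms $\Psi_{ji}^2u_iu_i^\top$, gives $\|\sum_jD_j\|_q\lesssim1+q/s$. Therefore
\begin{equation}\label{eq:self}
 \bigl\|\|\Psi U\|^2\bigr\|_q\lesssim1+r+\frac qs,
 \qquad
 \Bigl\|\max_{|S|\le q}\|\Psi_SU\|^2\Bigr\|_q\lesssim r+\frac qs .
\end{equation}

Let $\Psi'$ be an independent copy of $\Psi$. Lemma~\ref{lem:decoupling} gives $r\le4\|Z\|_q$, where $Z=\sum_{j,i}\Psi'_{ji}u_iY_j^\top$. Given $\Psi$, this is a $d\times d$ rank-one sum with
\[
 \sigma^2\le\frac dm\|\Psi U\|^2,\qquad\sigma_*^2=\frac1m\|\Psi U\|^2 .
\]
A subsum of at most $q$ terms has the form $U^\top A\Psi_SU$ with $|S|\le q$ and $\|A\|_F^2\le q/s$. Put $a=\sqrt{(d+q)/m}$. Applying \eqref{eq:main-bernstein} conditionally, and then \eqref{eq:self}, gives
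\[
 r\lesssim a\sqrt{1+r+q/s}+\sqrt{(q/s)(r+q/s)} .
\]
Thus $r\lesssim a+a^2+q/s$.

For the last assertion, take $q=\lceil\log(8d/\delta)\rceil$, $s=\lceil Cq/\eps\rceil$ and $B=\lceil C(d+q)/(\eps^2s)\rceil$. For a large enough constant $C$, the $L_q$ norm of the error is at most $\eps/e$. Markov's inequality bounds the failure probability by $e^{-q}\le\delta$.
\end{proof}

\subsection{Covariance estimation}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
In this proof constants may depend on $K,L,p$. Let $q=\lceil\log(8d)\rceil$. By symmetrization, it suffices to show that $Z=\sum_i\zeta_iX_iX_i^\top$ has $\|Z\|_q\lesssim\sqrt{Nd}$. We have
\[
 \sigma^2\le KNd,\qquad q\sigma_*^2\le qNL(Kd)^{2-p/2}\lesssim Nd .
\]
By \eqref{eq:main-bernstein}, it remains to prove $M_q\lesssim\sqrt{Nd}$. The trivial bound $M_q\le qKd$ does this if $N\ge dq^2$ or if $d$ is bounded. Assume therefore that $d$ is large and $N<dq^2\le d^2$.

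Let $\Delta_i$ count the indices $j\ne i$ with $|\ip{X_i}{X_j}|>d/q$, and let $\Delta=\max_i\Delta_i$. Given $X_i$, the variable $\Delta_i$ is binomial with mean at most
\[
 NL(Kd)^{p/2}(q/d)^p\le d^{-\alpha},\qquad\alpha=(p-2)/4 .
\]
Hence $\Pp\{\Delta\ge t\}\le d^{2-\alpha t}$ for all $t>0$, which gives $\|\Delta\|_q\lesssim1$. For $|S|\le q$, the Gram matrix of $(X_i)_{i\in S}$ has absolute row sums at most $Kd+d+Kd\Delta$. Its norm dominates $\|\sum_{i\in S}\zeta_iX_iX_i^\top\|$. Thus $M_q\lesssim d\le\sqrt{Nd}$.
\end{proof}

\appendix
\section{Standard probability tools}\label{app:tools}

Throughout this appendix, $q\ge1$ is real.

\begin{lemma}[Symmetrization and contraction {\cite[Lemma 6.3, Theorem 4.12]{LT}}]\label{lem:symm}
Let $V_i$ be independent integrable random elements of a separable Banach space. Then
\[
 \Bigl\|\sum_i(V_i-\E V_i)\Bigr\|_q\le2\Bigl\|\sum_i\zeta_iV_i\Bigr\|_q .
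\]
If the $V_i$ are centered, then also $\|\sum_i\zeta_iV_i\|_q\le2\|\sum_iV_i\|_q$. If $\varphi$ is $L$-Lipschitz with $\varphi(0)=0$ and $T\subseteq\R^N$ is bounded, then
\[
 \Bigl\|\sup_{t\in T}\Bigl|\sum_i\zeta_i\varphi(t_i)\Bigr|\Bigr\|_q
 \le2L\Bigl\|\sup_{t\in T}\Bigl|\sum_i\zeta_it_i\Bigr|\Bigr\|_q .
\]
\end{lemma}

\begin{lemma}[Moments of Rademacher sums \cite{Hitczenko}]\label{lem:hitczenko}
For every $t\in\R^N$, we have $\|\ip\zeta t\|_q\asymp|t|_{(q)}$.
\end{lemma}

\begin{lemma}[Sudakov minoration for signs \cite{Talagrand}, in the form of \cite{LatalaTkocz}]\label{lem:sudakov}
Let $T\subseteq\R^N$ be finite with $|T|\ge e^q$. If $\|\ip\zeta{t-t'}\|_q\ge a$ for all distinct $t,t'\in T$, then $\E\max_{t,t'\in T}\ip\zeta{t-t'}\gtrsim a$.
\end{lemma}

\begin{lemma}[Decoupling]\label{lem:decoupling}
Let $X_1,\dots,X_n$ be independent centered random vectors, let $(X'_i)$ be an independent copy, and let $G_{ik}$ be fixed matrices. Then
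\[
 \Bigl\|\sum_{i\ne k}\ip{X_i}{X_k}G_{ik}\Bigr\|_q\le4\Bigl\|\sum_{i,k}\ip{X'_i}{X_k}G_{ik}\Bigr\|_q .
\]
\end{lemma}

\begin{proof}
The sum on the left is four times the average, over a uniformly random $J\subseteq[n]$, of its part with $i\in J$ and $k\notin J$. For fixed $J$, replacing $X_i$ by $X'_i$ for $i\in J$ does not change the law of that part. After this replacement, it is the conditional expectation of the sum on the right given $(X'_i)_{i\in J}$ and $(X_k)_{k\notin J}$. Jensen's inequality completes the proof.
\end{proof}

\end{document}
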